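# A Short Proof of Linearity for Linearly Solvable Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dvijotham and Todorov introduced a class of zero-sum Markov games with Kullback-Leibler control costs and showed that its Bellman-Isaacs equation is linear. Their proof solves two nested variational problems. This note gives a proof that solves neither. The adversary can always undo the controller's move, and then the two control costs cancel. One move of the controller prevents the adversary from doing better, by a single use of $\log s\le s-1$. The argument covers all four cost criteria at once, allows arbitrary stochastic dynamics and yields the optimal policies. It also extends from finite to general control spaces.**

## I. Introduction

The Bellman equation (BE) of an optimal control problem is usually nonlinear, so the exceptions are of special interest. In linearly solvable MDPs [1] and path-integral control [2], an exponential change of variables makes it linear. Similar transformations work for risk-sensitive control [3] and for certain general-sum differential games [4].

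In the *Linearly Solvable Markov Games* (**LMGs**) of Dvijotham and Todorov [5], the BE is linear in the value function itself, whatever the noise in the dynamics. Their proof first computes the adversary's best reply to every move of the controller, which produces a log-partition function. It then minimizes the resulting nonlinear expression over the controller's moves. Each stage needs its own variational lemma, and both lemmas are proved for finite control spaces.

We show that both optimizations can be skipped by exhibiting one strategy for each player. Section III contains the complete proof for finite control spaces. The Appendix adds the integrability details for infinite ones.

## II. Background and Notation

### A. Notation

The state space is $\mathcal X$ and the control space is $\mathcal U$. Given a distribution $p$ on $\mathcal U$ and a positive function $\mathbf u$, the *shift* of $p$ by $\mathbf u$ is the distribution
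$$p\otimes\mathbf u=\frac{p\,\mathbf u}{\mathrm E_p[\mathbf u]}.$$
Rescaling $\mathbf u$ does not affect it. A shift preserves the support, and ratios of distributions are always taken on their common support. We write $\mathrm{KL}(p\parallel q)=\mathrm E_p[\log(p/q)]$.

### B. Markov Games

In state $\mathbf x$ at time $t$, a controller chooses a move $\mathbf u$. An adversary sees it and replies with $\mathbf u_{\mathrm a}$. The controller pays the adversary $\ell_t(\mathbf x,\mathbf u,\mathbf u_{\mathrm a})$, and the system goes to a random state $\mathbf x'$. For a continuation value $W:\mathcal X\to\mathbf R$, the upper Bellman-Isaacs operator [6] is
$$(\mathcal B_tW)(\mathbf x)=\inf_{\mathbf u}\,\sup_{\mathbf u_{\mathrm a}}\Big\{\ell_t(\mathbf x,\mathbf u,\mathbf u_{\mathrm a})+\mathrm E\big[W(\mathbf x')\mid\mathbf x,\mathbf u,\mathbf u_{\mathrm a}\big]\Big\}.\tag{1}$$
The index $t$ is dropped in stationary problems. The BE takes four forms:

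- With horizon $T$ and final cost $\ell_{\mathrm f}$, it is $\mathbf v_t=\mathcal B_t\mathbf v_{t+1}$ and $\mathbf v_T=\ell_{\mathrm f}$.
- With terminal states $\mathcal T$ and non-terminal states $\mathcal N$, it is $\mathbf v=\mathcal B\mathbf v$ on $\mathcal N$ and $\mathbf v=\ell_{\mathrm f}$ on $\mathcal T$.
- With average cost $c$, it is $\mathbf v+c=\mathcal B\mathbf v$.
- With discount factor $\gamma$, it is $\mathbf v=\mathcal B(\gamma\mathbf v)$.

## III. Linearly Solvable Markov Games

**Definition 1** ([5]). An **LMG** is specified by dynamics $\mathbb P(\cdot\mid\mathbf x,w)$ for $w\in\mathcal U$, a state cost $\ell_t(\mathbf x)$, and a *passive policy* $\Pi^0(\mathbf x)$, which is a distribution on $\mathcal U$. The moves $\mathbf u,\mathbf u_{\mathrm a}$ are positive functions on $\mathcal U$. They determine
$$p=\Pi^0(\mathbf x),\qquad q=p\otimes\mathbf u,\qquad r=q\otimes\mathbf u_{\mathrm a}.$$
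The control applied is $w\sim r$, the next state is $\mathbf x'\sim\mathbb P(\cdot\mid\mathbf x,w)$, and the cost is
$$\ell_t(\mathbf x,\mathbf u,\mathbf u_{\mathrm a})=\ell_t(\mathbf x)+\mathrm{KL}(p\parallel q)-\mathrm{KL}(r\parallel q).$$

Let $\mathrm E^0_{\mathbf x}[W]$ be the expectation of $W(\mathbf x')$ under the passive policy, so that
$$\mathrm E^0_{\mathbf x}[W]=\mathrm E_p[f],\qquad\text{where } f(w)=\mathrm E_{\mathbb P(\cdot\mid\mathbf x,w)}[W].$$
We assume only that this expectation exists and is finite, as it must for the linear equations below to make sense.

**Theorem 1** ([5, Theorem 1]). *In an **LMG**, $(\mathcal B_tW)(\mathbf x)=\ell_t(\mathbf x)+\mathrm E^0_{\mathbf x}[W]$. Hence the BE is linear in each formulation:*
$$
\begin{aligned}
\textit{Finite-Horizon:}\quad&\mathbf v_t(\mathbf x)=\ell_t(\mathbf x)+\mathrm E^0_{\mathbf x}[\mathbf v_{t+1}],\qquad\mathbf v_T=\ell_{\mathrm f},\\
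\textit{First-Exit:}\quad&\mathbf v(\mathbf x)=\ell(\mathbf x)+\mathrm E^0_{\mathbf x}[\mathbf v]\ \text{ on }\mathcal N,\qquad\mathbf v=\ell_{\mathrm f}\ \text{ on }\mathcal T,\\
\textit{Average Cost:}\quad&\mathbf v(\mathbf x)+c=\ell(\mathbf x)+\mathrm E^0_{\mathbf x}[\mathbf v],\\
\textit{Discounted Cost:}\quad&\mathbf v(\mathbf x)=\ell(\mathbf x)+\gamma\,\mathrm E^0_{\mathbf x}[\mathbf v].
\end{aligned}\tag{2}
$$
*If $\mathrm E_p[e^{-f}]<\infty$, as always holds for finite $\mathcal U$, then $\mathbf u^*=e^{-f}$ is optimal for the controller and $\mathbf u^*_{\mathrm a}=e^{f}$ is a best reply.*

*Proof:* Let $\mathcal U$ be finite (see the Appendix for the general case). The expression in braces in (1) is $\ell_t(\mathbf x)+J$, where
$$J=\mathrm{KL}(p\parallel q)-\mathrm{KL}(r\parallel q)+\mathrm E_r[f].$$
We must show that $\inf\sup J=\mathrm E_p[f]$. Adding a constant to $f$ adds it to both sides and only rescales $e^{\pm f}$, so we may assume $\mathrm E_p[e^{-f}]=1$.

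*The adversary can secure $\mathrm E_p[f]$.* Against any $\mathbf u$, the reply $1/\mathbf u$ gives $r=p$. The two divergences cancel, and $J=\mathrm E_p[f]$.

*The controller need concede no more.* The move $\mathbf u=e^{-f}$ gives $\log(p/q)=f$. Thus $\mathrm{KL}(p\parallel q)=\mathrm E_p[f]$, and for every reply
$$J-\mathrm E_p[f]=\mathrm E_r\Big[\log\frac pq-\log\frac rq\Big]=\mathrm E_r\Big[\log\frac pr\Big]\le\mathrm E_r\Big[\frac pr-1\Big]=0.\tag{3}$$

So the value is $\mathrm E_p[f]$, attained by $e^{-f}$ and the reply $e^{f}$. Taking $W=\mathbf v_{t+1}$, $\mathbf v$ or $\gamma\mathbf v$ gives (2). ■

### A. Interpretation of the Result

The controller pays for a shift exactly what the adversary would pay to reverse it. The controller therefore cannot guarantee less than the passive value. This half of the proof uses no property of the KL divergence.

The other half uses only Gibbs' inequality $\mathrm{KL}(r\parallel p)\ge0$, which (3) proves. That inequality is itself the case $f=0$ of the claim that $\mathbf u^*$ holds the adversary to $\mathrm E_p[f]$. It also survives if $\mathbf u_{\mathrm a}$ is allowed to vanish at some points, since the last equality in (3) then becomes "$\le$".

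The dynamics enter only through $f$, which is why the noise can be arbitrary.

### B. Implications

*Continuous Controls:* The Appendix covers the Gaussian passive policies used in [5, Section IV]. If $W$ is bounded below, then $e^{-f}$ is bounded and the optimal move exists.

*Order of Play:* For finite $\mathcal U$, the move $\mathbf u^*_{\mathrm a}=e^f$ secures the value even if the adversary must announce it first. Indeed, for any $\mathbf u$ it gives $\log(r/q)=f-k$ for some constant $k$, so
$$J=\mathrm{KL}(p\parallel q)+k=\mathrm{KL}(p\parallel r)+\mathrm E_p[f]\ge\mathrm E_p[f].$$
Together with (3), this makes $(\mathbf u^*,\mathbf u^*_{\mathrm a})$ a saddle point. With moves as in Definition 1, the upper and lower values thus agree, contrary to a passing remark in [5, Section II-B].

### C. Relationship to Previous Work

The model, the linear equations and the optimal policies are due to Dvijotham and Todorov [5]. Their proof rests on the two identities
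$$\max_r\big\{\mathrm E_r[f]-\mathrm{KL}(r\parallel q)\big\}=\log\mathrm E_q[e^f],\qquad\min_q\big\{\mathrm{KL}(p\parallel q)+\log\mathrm E_q[e^f]\big\}=\mathrm E_p[f].$$
The first is the Gibbs variational principle, and they derive the second from Jensen's inequality. The only other derivation we know is in their earlier paper [3], where the players choose the law of the next state directly. It uses a Lagrangian calculation for Rényi divergences, followed by limits in the order of the divergence.

The proof above neither uses nor establishes these identities, and the function $q\mapsto\log\mathrm E_q[e^f]$ never appears. The saving comes from the reply $1/\mathbf u$. It is usually not a best reply, but it gives the sharp lower bound by cancellation alone. The adversary's other replies then have to be examined against just one move of the controller.

The ingredients are familiar. Bounding the value of a game by a strategy for each player is classical [6]. That the two *optimal* moves cancel is observed in [5, Section III-A] as a consequence of the theorem. Here cancellation is applied to every move and supplies half of the proof. Merging logarithms into one divergence, as in (3), is the standard step behind the Gibbs principle. It appears in [1] and [5, Lemma 1], and Dymetman [7] develops it systematically.

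## IV. Conclusions

Linearity of the BE for **LMGs** follows from one cancellation and one use of $\log s\le s-1$. Because the argument identifies the Bellman-Isaacs operator itself, the four cost criteria need no separate treatment.

## V. Appendix

Here we prove Theorem 1 for an arbitrary measurable space $\mathcal U$, a case that the proofs in [5] leave aside. The distributions $p,q,r$ have the same null sets, and their ratios are Radon-Nikodym derivatives. By assumption $f$ is $p$-integrable. A move is allowed if it is measurable and both its normalizing constant and its control cost are finite. Pairs of moves for which $\mathrm E_r[f]$ has the form $\infty-\infty$ may be given any payoff, since none occurs below.

*Lower bound.* If $\mathbf u$ is allowed, so is the reply $1/\mathbf u$: its normalizing constant is $1/\mathrm E_p[\mathbf u]$ and its control cost is $\mathrm{KL}(p\parallel q)$. As before, it gives $J=\mathrm E_p[f]$.

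*Upper bound.* Let $g\ge f$ be $p$-integrable with $Z=\mathrm E_p[e^{-g}]<\infty$. The move $\mathbf u=e^{-g}$ gives $\log(p/q)=g+\log Z$. Its control cost is $\mathrm E_p[g]+\log Z$, so it is allowed. For every allowed reply we have, almost everywhere,
$$f-\log\frac rq\;\le\;\log\frac pr-\log Z\;\le\;\frac pr-1-\log Z.$$
Both $\log(r/q)$ and the right side are $r$-integrable, so $\mathrm E_r[f]$ exists in $[-\infty,\infty)$. Integrating against $r$ and adding the controller's cost gives $J\le\mathrm E_p[g]$.

If $\mathrm E_p[e^{-f}]<\infty$, take $g=f$, which gives the value and the optimal moves. Otherwise take $g=\max(f,-n)$. Then $\mathrm E_p[g]\to\mathrm E_p[f]$ as $n\to\infty$ by dominated convergence, so again $\inf\sup J=\mathrm E_p[f]$. ■
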